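# The number of sufficient statistics needed by a lower confidence sequence for a changing heavy-tailed mean

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower confidence sequence (CS) bounds a parameter from below at all times at once, and in practice it is computed from a list of running sums. For the changing mean of non-negative heavy-tailed observations, the empirical Bernstein CS uses two sums, while the more robust CS of Mineiro (2022) uses a number that grows with the largest observation. This work determines how many are needed. At log-wealth threshold $\ell$, order $\sqrt\ell$ continuous additive statistics are necessary and sufficient for streams of unrestricted length and range. More precisely, reproducing the full-history bound up to a factor $C\ge2$ in $\ell$ takes $\Theta(\sqrt{\ell/\log C})$ statistics, and up to a factor $1+\epsilon$ takes $\Theta(\sqrt{\ell\log(2/\epsilon)})$. Attaining the iterated-logarithm rate at level $\alpha$ up to time $T$ takes $\Theta(\sqrt{\log(1/\alpha)+\log\log T})$ statistics, whether or not the moment order is known. With a fixed number $k$ of statistics, the unavoidable loss is a factor $(\log t)^{\Theta(1/k^2)}$.

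## 1 Introduction

Experimentation systems commonly retain sums rather than observations. Sums can be added across machines, subtracted to isolate a time window, and collected by secure aggregation. The empirical Bernstein CS of Howard et al. (2021) suits this setting, but one large observation can make it vacuous. The heavy supermartingale of Mineiro (2022) is robust to such observations, but it depends on the whole history, and its published approximation keeps separate sums for every scale in the data.

This work asks how many sums robustness requires. The answer is of order $\sqrt\ell$, where $\ell\approx\log(1/\alpha)$ is the threshold that the log wealth must reach. The square root has a simple source. An observation $i$ scales above the reciprocal of the optimal bet uses about $i$ units of a total budget $\ell$, so only $O(\sqrt\ell)$ of those scales can be occupied. A few moments can resolve the occupied scales without knowing where they are. Conversely, $O(k)$ outliers spread over $k$ scales can hide a large change in the mean from any $k$ statistics.

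### 1.1 Contributions

Section 3.1 gives matching upper and lower bounds on the number of statistics needed for a given statistical accuracy. They cover a finite horizon, an infinite horizon, and sub-Gaussian estimation from a fixed sample. The lower bounds hold for every procedure based on such statistics, whether or not it uses betting. Section 3.2 gives the order of the number needed to match the heavy supermartingale on every data sequence (Theorem 4), and an explicit construction (Theorem 5).

## 2 Related Work

Mineiro (2022) introduces the supermartingale studied here. He proves the rate $v^{1/q}(\log v)^{1-1/q}$ for an exact mixture, where $v$ is a realized $q$-th power variation, and approximates the wealth with $O(\log\max_sX_s)$ statistics on a geometric grid. The approximate mixture is shown to have coverage, but no rate or lower bound is given for it. We borrow the geometric grid and remove the dependence on the range.

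Howard et al. (2021) cover a changing mean using two sums, as do Chugg and Ramdas (2025) for bounded observations. Ryu and Bhatt (2022) lower bound a betting wealth by finitely many power sums, for bounded observations with a fixed mean. Theirs is the closest earlier construction. Our observations are unbounded, and we round them before taking powers.

Catoni (2012) and Devroye et al. (2016) study sub-Gaussian estimation under heavy tails. Median-of-means, the standard estimator built from sums, uses order $\log(1/\alpha)$ block sums. Wu et al. (2026) count the working bits of streaming mean estimators, which is a different resource.

Gan et al. (2018) use moments as a mergeable summary for quantiles, and Masson et al. (2019) keep only the highest buckets of a geometric histogram. Bounding a Stieltjes transform from moments is classical Gauss quadrature (Golub and Meurant, 2010).

Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the dimension of continuous sum representations of set functions. Our Lemma 2 adapts the repeated halving of Stromquist and Woodall (1985), using the theorem of Hobby and Rice (1965) as proved by Pinkus (1976).

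## 3 Derivations

Let $X_t\ge0$ be adapted with $\mathbb E_{t-1}X_t\le1$, and let $\hat X_t\in[0,1]$ be predictable. Write
$$d_t=X_t-\hat X_t,\quad S_t=\sum_{s\le t}X_s,\quad M_t=\sum_{s\le t}\mathbb E_{s-1}X_s,\quad V_t(q)=\sum_{s\le t}\mathbb E_{s-1}|d_s|^q,$$
where throughout $q\in(1,2]$. We bound $M_t$; dividing by $t$ bounds the running mean.

**Definition 1 (Heavy supermartingale and its envelope).** Let $g(u)=u-\log(1+u)$ and $G_t(\lambda)=\sum_{s\le t}g(\lambda d_s)$. For a bet $\lambda\in(0,1/2]$ and a threshold $\ell>0$, put
$$E_t(\lambda)=e^{\lambda(S_t-M_t)-G_t(\lambda)},\qquad L_t(\ell)=S_t-\inf_{0<\lambda\le1/2}\frac{G_t(\lambda)+\ell}{\lambda}.\tag{1}$$

Mineiro (2022) shows that $E_t(\lambda)$ is a non-negative supermartingale. Every level-$\alpha$ mixture of these bets yields a lower bound of at most $L_t(\log(1/\alpha))$. At the slightly larger threshold
$$\ell_t=a_t+\log(1+a_t)+1,\qquad a_t=\log(1/\alpha)+2\log\log(e^2t),$$
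the envelope is itself a CS with the iterated-logarithm rate.

**Proposition 1.** Each of the following holds with probability at least $1-\alpha$.

(a) $L_t(\ell_t)\le M_t$ for all $t$.

(b) $M_t-L_t(\Lambda)^+\le8\max\{V_t(q)^{1/q}\Lambda^{1-1/q},\Lambda\}$ for all $t$, all $q$ and all $\Lambda\ge\ell_t$.

Moreover, almost surely $L_t(\ell_t)\le M_t$ for all large $t$.

*Proof.* This is a standard mixture argument; see Appendix B.1. ∎

**Definition 2 (Scheme).** A scheme with $k\ge1$ statistics consists of a continuous map $\phi:[0,\infty)\times[0,1]\to\mathbb R^k$ and Borel maps $\Psi_t:\mathbb R^k\to\mathbb R$. It reports
$$\hat L_t=\Psi_t\Big(\sum_{s\le t}\phi(X_s,\hat X_s)\Big).$$

Some regularity of $\phi$ is necessary, since one discontinuous real statistic can encode an entire histogram. Our lower bounds take $\hat X\equiv0$, so that the predictions carry no additional memory.

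### 3.1 Statistical Considerations

**Finite Horizon.** Below, $c$ denotes an absolute constant.

**Theorem 1.** (a) For every $\alpha$ and $T$, some scheme with $3\lceil\sqrt{\ell_T}\rceil+2$ statistics is a level-$\alpha$ lower CS for all time. With probability at least $1-2\alpha$ it satisfies
$$0\le M_t-\hat L_t\le c\max\{V_t(q)^{1/q}\ell_t^{1-1/q},\ell_t\}\quad\text{for all }t\le T\text{ and all }q.$$

(b) Let $\alpha\le1/4$, $T\ge1/\alpha$ and $\ell=\frac12\log(\alpha^{-1}\log T)\ge400k^2$. For every $q$ and every scheme with $k$ statistics, there are independent $X_t\ge0$ with $\mathbb EX_t^q\le1$ such that, with probability greater than $2\alpha$, some $t\in[\ell,T]$ has
$$|M_t-\hat L_t|\ge\tfrac1{24}\,t^{1/q}\big(\ell e^{\ell/(64k^2)}\big)^{1-1/q}.$$

*Proof.* See Appendices B.2 and B.3. ∎

In (b), $\ell$ has the same order as $\ell_T$. Hence the guarantee in (a), with any fixed constant, requires $\Omega(\sqrt{\ell_T})$ statistics. This holds even for a single known $q$ and a known moment bound.

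**Infinite Horizon.** Mineiro (2022) observes that large observations repeatedly set back the empirical Bernstein CS. Setbacks in fact recur for every fixed list of statistics, with an exponent that can be made to fall quadratically in the length of the list.

**Theorem 2.** (a) For every $m\ge2$, some scheme with $3m+2$ statistics is a level-$\alpha$ lower CS and satisfies, almost surely, for every $q$ with $V_t(q)=O(t)$,
$$|M_t-\hat L_t|\le t^{1/q}(\log t)^{(1-1/q)\frac{10}{m(m-1)}+o(1)}.$$

(b) For every $q$ and every scheme with $k$ statistics, there are independent $X_t\ge0$ with $\mathbb EX_t^q\le1$ such that, almost surely, infinitely many $t$ have
$$|M_t-\hat L_t|\ge t^{1/q}(\log t)^{(1-1/q)\frac1{64k^2}}.$$

*Proof.* See Appendices B.2 and B.3. ∎

With $m=4$, fourteen statistics already give a smaller power of the logarithm than the power $1-1/q$ proved by Mineiro (2022) for his exact mixture.

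**Fixed Sample Size.** The same threshold governs ordinary mean estimation. Here the $X_i\ge0$ are i.i.d., their mean need not be at most one, and $\hat X\equiv0$. Put $r_n=(\mathbb EX^q)^{1/q}(\ell/n)^{1-1/q}$.

**Theorem 3.** (a) For $\ell\ge2$, some scheme with $O(\sqrt\ell)$ statistics satisfies $|\hat L_n/n-\mathbb EX|\le c\,r_n$ with probability at least $1-3e^{-\ell}$, for every $n$, every $q$ and every law.

(b) Let $\ell\ge400k^2$. For every scheme with $k$ statistics, every $q$ and all large $n$, some law has
$$|\hat L_n/n-\mathbb EX|>\tfrac16e^{(1-1/q)\ell/(64k^2)}\,r_n$$
with probability at least $e^{-0.6\ell}$.

*Proof.* See Appendices B.2 and B.3. ∎

### 3.2 Computational Considerations

Let $k^*(\ell,C)$ be the least number of statistics in a scheme that satisfies
$$L_t(C\ell)\le\hat L_t\le L_t(\ell)\quad\text{for every }t\text{ and every data sequence.}\tag{2}$$
The right inequality preserves coverage, and the left one preserves the rate.

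**Theorem 4 (Number of statistics).** For $\ell\ge2$, with absolute implied constants,
$$k^*(\ell,C)=\Theta\big(\sqrt{\ell/\log C}\big)\qquad(2\le C\le e^\ell),$$
$$k^*(\ell,1+\epsilon)=\Theta\big(\sqrt{\ell\log(2/\epsilon)}\big)\qquad(1/\ell\le\epsilon\le1).$$

*Proof.* See Appendices A.2–A.4. ∎

Thus, as $\ell\to\infty$, the best factor $C$ tends to one exactly when $k/\sqrt\ell\to\infty$. Losing only a constant factor of wealth, which is the case $\epsilon=1/\ell$, takes $\Theta(\sqrt{\ell\log\ell})$ statistics.

The proofs use the function $h(u)=\log(1+u)-u/(1+u)\ge0$. Both $h(\lambda d)$ and $g(\lambda d)/\lambda$ are nondecreasing in $\lambda$, and
$$\frac{d}{d\lambda}\,\frac{G_t(\lambda)+\ell}{\lambda}=\frac{\sum_sh(\lambda d_s)-\ell}{\lambda^2}.\tag{3}$$
So an optimal bet has $\sum_sh(\lambda d_s)\le\ell$, and a bet attaining equality is optimal. Since $h(u)>\log u-1$ for $u>0$, this is the budget described in the introduction.

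**Rounded Moments.** Fix $m\ge2$ and an increasing grid $(b_j)_{j\in\mathbb Z}$ with limits $0$ and $\infty$. Replace each positive residual $d_s\in[b_j,b_{j+1})$ by the probability measure on $\{b_j,b_{j+1}\}$ with mean $d_s$. Let $\nu$ be the sum of these measures over $s\le t$. Store
$$S_t,\qquad\mu_r^+=\int x^r\,d\nu\quad(2\le r\le2m+2),\qquad\mu_r^-=\sum_{s\le t}\max(-d_s,0)^r\quad(2\le r\le m+1).$$
These are $3m+2$ continuous additive statistics. Let $v=(\mu_{3+i}^+)_{0\le i<m}$ and $H_a=(\mu^+_{a+i+j})_{0\le i,j<m}$, and define
$$N(\lambda)=\sum_{r\ge2}\frac{\lambda^r}{r}\mu^-_{\min(r,m+1)},\qquad\bar G(\lambda)=N(\lambda)+\frac{\lambda^2}2\mu_2^+-\int_0^\lambda u^2\,v^\top(H_3+uH_4)^\dagger v\,du,$$
where $\dagger$ is the pseudoinverse. Let $\bar L_t(\ell)$ be the bound (1) with $\bar G$ in place of $G_t$.

These moments are as useful as knowing the top $m$ atoms of $\nu$ and the second moment of the rest.

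**Lemma 1 (Peeling).** Let $z$ be the $(m+1)$-st largest support point of $\nu$, with $z=0$ if there is none. Then
$$\int g(\lambda x)\,d\nu\le\bar G(\lambda)-N(\lambda)\le\int_{x>z}g(\lambda x)\,d\nu+\frac{\lambda^2}2\int_{x\le z}x^2\,d\nu.$$

*Proof.* Maximizing a quadratic over the coefficients of polynomials $R$ of degree less than $m$ gives
$$v^\top(H_3+uH_4)^\dagger v=\max_R\int x^3\,\frac{1-\big(1-(1+ux)R(x)\big)^2}{1+ux}\,d\nu.$$
This is at most $\int x^3/(1+ux)\,d\nu$. For a lower bound, define $R$ by
$$1-(1+ux)R(x)=\prod_i\frac{z_i-x}{z_i+1/u},$$
where $z_i$ runs over the support points above $z$. The product equals one at $x=-1/u$, so $R$ is a polynomial of degree less than $m$. The product vanishes at each $z_i$ and lies in $[0,1]$ on $[0,z]$. Hence the maximum is at least $\int_{x>z}x^3/(1+ux)\,d\nu$. Now use
$$g(\lambda x)=\frac{\lambda^2x^2}2-\int_0^\lambda\frac{u^2x^3}{1+ux}\,du.\qquad∎$$

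**Theorem 5 (Rounded moments).** For every grid, $\bar L_t\le L_t$. If $b_j=e^{j\delta}$ with
$$\delta\ge\delta_m(\ell):=\frac{5\ell}{m(m-1)}+\frac{2+4\log m}{m-1},$$
then every data sequence has $\bar L_t(\ell)\ge L_t\big((1+m^{-2})\cosh^2(\delta/2)\,\ell\big)$.

*Proof.* See Appendix A.1. ∎

**Twin Samples.** Any $k+1$ increments of $\phi$ are linearly dependent, but a real coefficient is not a number of observations. The next lemma turns such a dependence into two samples with exactly equal statistics, at a cost of only $2k$ extra observations in each.

**Lemma 2 (Twins).** Let $\phi:[0,\infty)\to\mathbb R^k$ be continuous. For $0\le j\le k$ let $I_j=[u_j,v_j]$ and $\Delta_j=\phi(v_j)-\phi(u_j)$, and suppose $\sum_jc_j\Delta_j=0$. Form pairs $(x_i,x_i')$ by taking $\lfloor|c_j|\rfloor$ copies of $(v_j,u_j)$ when $c_j>0$, and of $(u_j,v_j)$ when $c_j<0$. Then one can append $2k$ pairs, each contained in a single $I_j$, so that $\sum_i\phi(x_i)=\sum_i\phi(x_i')$.

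*Proof.* Let $\mathcal C_n$ be the set of sums of $n$ vectors $\phi(y)-\phi(y')$, each with $y,y'$ in a common $I_j$. These sets are compact, contain $0$, and increase with $n$. We must show that $\sum_j\theta_j\operatorname{sgn}(c_j)\Delta_j\in\mathcal C_{2k}$, where $\theta_j$ is the fractional part of $|c_j|$.

First, $w\in\mathcal C_n$ implies $w/2\in\mathcal C_{\lfloor(n+k)/2\rfloor}$. To see this, join translates of the $n$ arcs of $\phi$ into a continuous path $\gamma:[0,1]\to\mathbb R^k$ with total increment $w$. For $y$ on the unit sphere of $\mathbb R^{k+1}$, put $s_i=y_1^2+\dots+y_i^2$. The map
$$y\mapsto\sum_{i=1}^{k+1}\operatorname{sgn}(y_i)\big(\gamma(s_i)-\gamma(s_{i-1})\big)$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. The corresponding $k$ cuts divide the arcs into at most $n+k$ pieces. These fall into two groups, each with total increment $w/2$. Take the smaller group.

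Consequently, if $w\in\mathcal C_{2k}$ and $w'$ is any subset sum of the $k+1$ vectors $\operatorname{sgn}(c_j)\Delta_j$, then $(w+w')/2\in\mathcal C_{2k}$. Starting from $0$ and reading binary digits from last to first proves the claim for dyadic $\theta_j$. Compactness gives the general case. ∎

## 4 Discussion

The robustness of the heavy supermartingale does not require a summary that grows with the range of the data. Two copies of our construction also give a two-sided off-policy CS, through the reduction used by Mineiro (2022).

The results count real numbers in exact arithmetic. We have not optimized the constants, and we report no simulations. Hankel matrices are poorly conditioned, so when additivity is not required it is preferable to use the upper bound in Lemma 1 directly. That bound needs only the top $m$ atoms of $\nu$ and one sum of squares, besides $S_t$ and the $\mu_r^-$. This summary can be updated and merged exactly, and Theorem 5 holds for it with the same proof.

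The lower bounds concern summands that are continuous and do not depend on time. They do not cover time-dependent summands or general streaming algorithms. The exact constant in the exponent $\Theta(1/k^2)$ remains open.

## A Computational Considerations

We drop the time index. When $\hat X\equiv0$, we write $L_x$ for the envelope of a sample $x$. Thus $L_x(\ell)=\sup_\lambda(F_x(\lambda)-\ell)/\lambda$, where $F_x(\lambda)=\sum_i\log(1+\lambda x_i)$.

### A.1 Proof of Theorem 5

Let $\tilde G(\lambda)=N(\lambda)+\int g(\lambda x)\,d\nu$, and let $\tilde L$ be the corresponding bound. Convexity of $g$, its power series and Lemma 1 give $G\le\tilde G\le\bar G$. Hence $\bar L\le L$. We prove three claims for an arbitrary grid. The *width* of a cell is $\log(b_{j+1}/b_j)$.

**Claim 1.** *If $\kappa\ge1+2^{-m}$, and $\kappa\ge\cosh^2(w/2)$ for the width $w$ of every cell containing a residual, then $\tilde L(\ell)\ge L(\kappa\ell)$.*

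Let $Z\in\{a,b\}$ be the rounding of a residual $x>0$. Then
$$\mathbb EZ^2=(a+b)x-ab\le\frac{(a+b)^2}{4ab}x^2\le\kappa x^2.$$
Cauchy–Schwarz gives $\mathbb E[Z/(1+uZ)]\ge x/(1+\kappa ux)$. Integrating over $u\in[0,\lambda/\kappa]$ yields $\mathbb Eg(\lambda Z/\kappa)\le g(\lambda x)/\kappa$.

A residual $-y<0$ contributes to $N(\lambda)$ at most
$$g(-\lambda y)+\frac{2^{1-m}}{m+2}\lambda^2y^2\le(1+2^{-m})\,g(-\lambda y).$$
Also $g(-\lambda y/\kappa)\le g(-\lambda y)/\kappa^2$. Altogether $\tilde G(\lambda/\kappa)\le G(\lambda)/\kappa$, which proves the claim.

**Claim 2.** *Every bet satisfies $\bar L(\ell)\ge S-\big(\tilde G(\lambda)+(1+\lambda z)\ell\big)/\lambda$. In particular $\bar L(\ell)\ge\tilde L(\ell)-z\ell$.*

Put $\lambda'=\lambda/(1+\lambda z)$. Since $g(u)\ge u^2/(2(1+u))$ for $u\ge0$, we have $\lambda'x^2/2\le g(\lambda x)/\lambda$ for $0\le x\le z$. Both $N(\lambda)/\lambda$ and $g(\lambda x)/\lambda$ are nondecreasing. Lemma 1 therefore gives $\bar G(\lambda')/\lambda'\le\tilde G(\lambda)/\lambda$, as required.

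**Claim 3.** *If all cells above $z$ have width at least $\delta_m(\ell)$, then $\bar L(\ell)\ge\tilde L((1+m^{-2})\ell)$.*

Let $\lambda$ be optimal for the right side. By Claim 2 it suffices to show $\lambda z\le m^{-2}$. As in (3), optimality gives $\int h(\lambda x)\,d\nu\le5\ell/4$.

Suppose $\lambda z>m^{-2}$, and let $z=z_0<\dots<z_m$ be the largest support points. The points $z_{i+1},\dots,z_m$ come from at least $(m-i)/2$ residuals, each of which puts all its mass on $[z_i,\infty)$. Hence $\nu[z_i,\infty)\ge(m-i)/2$. Since $z_i\ge ze^{i\delta_m(\ell)}$ and $h(u)>\log u-1$,
$$\int h(\lambda x)\,d\nu\ge\frac12\sum_{i=0}^{m-1}h(\lambda z_i)>\frac{m(m-1)}4\delta_m(\ell)-\frac m2(1+2\log m)=\frac{5\ell}4.$$
This contradiction proves the claim.

Finally, $\cosh^2(\delta/2)\ge1+\delta^2/4\ge1+2^{-m}$. Claims 1 and 3 give the theorem. ∎

### A.2 Proof of Theorem 4 for $C\ge2$

For the upper bound, take $m$ to be a large constant multiple of $\sqrt{\ell/\log C}$. Then $(1+m^{-2})e^{\delta_m(\ell)}\le C$, and Theorem 5 applies because $\cosh^2(\delta/2)\le e^\delta$.

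For the lower bound we construct two samples, which are used again in Appendix B.3.

**Lemma 3.** Let $\phi:[0,\infty)\to\mathbb R^k$ be continuous, $\ell\ge400k^2$ and $b>0$. Put
$$\rho=e^{\ell/(32k^2)},\qquad A=\lceil\ell\sqrt\rho\,\rceil.$$
There are $B\in[b,b\rho^{2k}]$ and samples $x,x'$ with equal statistics and a common length of at most $2A\rho^k$. Each has at most $3k+1$ distinct nonzero values. The sample $x$ consists of $A$ copies of $B$ and a remainder $x''$, and both $y=x'$ and $y=x''$ satisfy
$$\sum_i\min(y_i/B,1)\le A/2,\qquad\sum_i\log^+(y_i/B)\le\ell/5.\tag{4}$$

*Proof.* Take $I_j=[0,b\rho^{2j}]$ and a nontrivial relation $\sum_{j=0}^kc_j\Delta_j=0$. Choose $\tau$ maximizing $|c_j|\rho^j$, rescale so that $c_\tau=A$, and put $B=b\rho^{2\tau}$. Then $|c_j|\le A\rho^{\tau-j}$.

Apply Lemma 2, and note that $\log\rho\ge12.5$. The length is at most $A\rho^{k+1}/(\rho-1)+2k\le2A\rho^k$. The first sum in (4) is at most $2A/(\rho-1)+2k\le A/2$. The second is at most
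$$\sum_{i\ge1}A\rho^{-i}\,2i\log\rho+4k^2\log\rho=\frac{2A\rho\log\rho}{(\rho-1)^2}+\frac\ell8\le\frac\ell{20}+\frac\ell8.\qquad∎$$

Take $b=2$. The bet $1/B$ gives $L_x(C\ell)\ge B(A\log2-C\ell)$. Since $\log(1+\lambda y)\le\lambda\min(y,B)+\log^+(y/B)$, (4) gives $L_{x'}(\ell)\le AB/2$.

A scheme reports the same value on $x$ and $x'$, so (2) forces $C\ell\ge A/6$. Thus either $\ell<400k^2$ or $6C\ge e^{\ell/(64k^2)}$. In both cases $k=\Omega(\sqrt{\ell/\log C})$. ∎

### A.3 Proof of Theorem 4 for $C=1+\epsilon$: upper bound

We round with splines of higher degree. Put
$$p=\lceil\log_2(1024/\epsilon)\rceil,\qquad\delta=p^{-1}\log(7/6),\qquad b_j=e^{j\delta}.$$
Let $\beta_j$ be the normalized B-spline of degree $p-1$ with knots $b_j,\dots,b_{j+p}$. These functions are continuous and non-negative, vanish outside $(b_j,7b_j/6)$, and sum to one on $(0,\infty)$. We use two classical facts.

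- **Polynomial reproduction** (de Boor and Fix, 1973). Define $c_j(f)=\sum_{r<p}\gamma_rb_j^rf^{(r)}(b_j)/r!$. Here $\gamma_r\in[0,6^{-r}]$ is the average of the products of $r$ distinct numbers among $e^{i\delta}-1$, $1\le i<p$. Every polynomial $f$ of degree less than $p$ equals $\sum_jc_j(f)\beta_j$ on $(0,\infty)$.
- **Variation diminution** (de Boor, 1976). For increasing $x_i$, all minors of the matrix $(\beta_j(x_i))$ are non-negative. Hence $j\mapsto\sum_iw_i\beta_j(x_i)$ has no more sign changes than $(w_i)$.

Let $\nu_j=\sum_s\beta_j(d_s)$. Store $\sum_s\hat X_s$, the sums $\mu_r^-$ for $1\le r\le p$, and $\sum_jb_j^r\nu_j$ for $1\le r\le m+3$. The integer $m=O(\sqrt{p\ell}+p^2)$ is fixed below. Since $p=O(\log\ell)$, this makes $O(\sqrt{p\ell})$ statistics.

Put $F(\lambda)=\sum_{d_s>0}\log(1+\lambda d_s)$ and $K(\lambda)=\sum_{d_s>0}h(\lambda d_s)$. Let primes refer to a second data set with the same statistics, and put $\sigma_j=\nu_j-\nu_j'$. We show that
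$$K(\lambda)\le2\ell\quad\Longrightarrow\quad|F(\lambda)-F'(\lambda)|\le34\cdot2^{-p}\big(K(\lambda)+K'(\lambda)\big).\tag{5}$$

*Few sign changes.* Put $z=e^{-23p}/\lambda$ and $Y=e^{1+\sqrt{\ell/p}}/\lambda$. At most $2\sqrt{p\ell}$ residuals of the first data set exceed $Y$. Only residuals above $Y$ affect the $\sigma_j$ with $b_j\ge Y$, so these $\sigma_j$ have at most $4\sqrt{p\ell}$ sign changes. There are $O(\sqrt{p\ell}+p^2)$ knots between $z$ and $Y$. We can therefore fix $m$, depending only on $p$ and $\ell$, so that $(\sigma_j)_{b_j>z}$ has at most $m$ sign changes.

*Stability.* Choose $R(x)=\prod_i(1-x/y_i)$ of degree at most $m$, with distinct roots $y_i>z$ of the form $e^{(j+1/2)\delta}$, such that $R(b_j)\sigma_j$ has constant sign for $b_j>z$. Then $|R|\le1$ on $[0,z]$, and at every knot
$$|R(b_j)|\ge\prod_{n\ge0}\big(1-e^{-(n+1/2)\delta}\big)^2=\exp\Big(-\sum_{r\ge1}\frac1{r\sinh(r\delta/2)}\Big)\ge e^{-\pi^2/(3\delta)}\ge e^{-22p}.$$
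Equality of the statistics gives $\sum_jb_j^3R(b_j)\sigma_j=0$. Therefore
$$\sum_j(\lambda b_j)^3|\sigma_j|\le2e^{22p}\lambda z\sum_{b_j\le z}(\lambda b_j)^2(\nu_j+\nu_j')\le16e^{-p}(K+K').\tag{6}$$
The last step uses $u^2\le8h(u)$ on $[0,1]$, and the fact that $\beta_j(x)>0$ implies $b_j<x$.

*Approximation.* For analytic $f$, Cauchy's estimate gives $|c_j(f)|\le2\sup_{|w-b_j|\le b_j/3}|f(w)|$. If $\beta_j(x)>0$, this disc lies inside $|w-x|\le x/2$.

Take $f(w)=\log(1+\lambda w)$ and $y=\lambda x/(1+\lambda x)$, so that $h(\lambda x)=\sum_{r\ge2}y^r/r$. On the larger disc, $f$ differs from its Taylor polynomial of degree $p-1$ at $x$ by at most $\sum_{r\ge p}(y/2)^r/r\le2^{-p}h(\lambda x)$. Polynomial reproduction gives
$$\Big|f(x)-\sum_jc_j(f)\beta_j(x)\Big|\le2^{1-p}h(\lambda x).\tag{7}$$

Since $c_j(w^r)$ is a fixed multiple of $b_j^r$, we may replace $f$ in $\sum_jc_j(f)\sigma_j$ by $f_3(w)=f(w)-\lambda w+\lambda^2w^2/2$. In the right half-plane $|f_3(w)|\le|\lambda w|^3/3$, so $|c_j(f_3)|\le2(\lambda b_j)^3$. Together with (6) and (7), this proves (5).

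*Conclusion.* Let $\lambda$ be optimal for the first data set at threshold $(1+\epsilon)\ell$. By (3), $K(\lambda)\le2\ell$. Since $h(-u)\ge u^2/2$, also $\lambda^2\mu_2^-\le4\ell$.

Comparing derivatives term by term shows that every data set satisfies
$$K(\lambda)/2\le2F(\lambda/2)-F(\lambda)\le K(\lambda).$$
Applying (5) at $\lambda$ and $\lambda/2$ thus gives $K'/2\le K+(K+K')/10$, so $K'\le3K$. Hence $|F-F'|\le272\cdot2^{-p}\ell$. The contributions of the negative residuals to $\sum_s\log(1+\lambda d_s)$ differ by at most $\sum_{r>p}\lambda^r\mu_2^-/r\le2^{1-p}\ell$.

It follows that
$$\lambda S-G(\lambda)=\lambda\sum_s\hat X_s+\sum_s\log(1+\lambda d_s)$$
differs between the two data sets by at most $\epsilon\ell$. So $L'(\ell)\ge L((1+\epsilon)\ell)$.

Let $\Psi_t$ report the infimum of $L'(\ell)$ over all data of length $t$ with the observed statistics. This satisfies (2). It is Borel, because the infimum over data bounded by any fixed integer is lower semicontinuous. ∎

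### A.4 Proof of Theorem 4 for $C=1+\epsilon$: lower bound

By Appendix A.2 we may assume $1/\ell\le\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$. The constants $C_1,C_2,C_3$ below are absolute.

For $\delta\le1$ take $b_j=be^{j\delta}$, $I_j=[b_j,b_{j+1}]$, and a nontrivial relation $\sum_{j=0}^kc_j\Delta_j=0$. Define $a(u)=c_je^{u/2}$ when $e^u\in[b_j,b_{j+1})$, and $a(u)=0$ elsewhere. With $s(u)=1/(2\cosh(u/2))$,
$$D(\lambda):=\sum_jc_j\log\frac{1+\lambda b_{j+1}}{1+\lambda b_j}=\sqrt\lambda\,(a*s)(-\log\lambda).$$

*Some bet detects the relation.* Fix a probability density $\chi$ whose Fourier transform is smooth and compactly supported, and which has mass at least $0.95$ on $[-1/2,1/2]$. Put $\chi_\delta(u)=\chi(u/\delta)/\delta$. At the midpoint of a cell on which $|a|$ has supremum $\|a\|_\infty$,
$$|a*\chi_\delta|\ge(0.95e^{-1/2}-0.05)\|a\|_\infty\ge\|a\|_\infty/2.$$
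Since $\hat s(\omega)=\pi/\cosh(\pi\omega)$, we have $\chi_\delta=s*w$ with $\hat w(\omega)=\hat\chi(\delta\omega)\cosh(\pi\omega)/\pi$. Moreover $2\|w\|_1\le\|\hat w\|_1+\|\hat w''\|_1\le e^{C_1/\delta}$. Hence some $\lambda>0$ satisfies
$$|D(\lambda)|\ge e^{-C_1/\delta}\sqrt\lambda\,\|a\|_\infty.$$
As $s(u)\le e^{-|u|/2}$, the point $-\log\lambda$ lies within $C_2/\delta$ of $[\log b_0,\log b_{k+1}]$. Taking $b=2e^{C_2/\delta}$ at the outset ensures $\lambda\le1/2$.

*The twins.* Rescale the $c_j$ so that $D(\lambda)>0$ and $\sqrt\lambda\|a\|_\infty=\delta\ell/C_3$. For large enough $C_3$,
$$\sum_j|c_j|\log(1+\lambda b_{j+1})\le\frac{\delta\ell}{C_3}\sum_{j\in\mathbb Z}\frac{\log(1+\lambda b_j)}{\sqrt{\lambda b_j}}\le\frac\ell4.$$
The function $\log(1+\lambda y)$ varies by at most $\delta$ on each $I_j$. So the samples of Lemma 2 satisfy
$$F_x(\lambda)-F_{x'}(\lambda)\ge\frac{e^{-C_1/\delta}\delta\ell}{C_3}-(3k+1)\delta,\qquad F_{x'}(\lambda)\le\frac\ell4+2k\Big(1+(k+1)\delta+\frac{C_2}\delta\Big).$$

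Set $\delta=4C_1/\log(1/\epsilon)$ and suppose $k^2\le\ell/(16\delta)$. Then $1/\delta=O(\log\ell)$, $k=O(\sqrt{\ell\log\ell})$, and $e^{-C_1/\delta}=\epsilon^{1/4}\ge\ell^{-1/4}$. For small enough $\epsilon_0$, it follows that
$$F_x(\lambda)-F_{x'}(\lambda)>\epsilon\ell,\qquad\sum_ih(\lambda x_i')\le F_{x'}(\lambda)\le\ell.$$

Append one common observation to both samples, chosen to make $\sum_ih(\lambda x_i')=\ell$. By (3), $\lambda$ is now optimal for $x'$, so
$$L_{x'}(\ell)=\frac{F_{x'}(\lambda)-\ell}\lambda<\frac{F_x(\lambda)-(1+\epsilon)\ell}\lambda\le L_x((1+\epsilon)\ell).$$
This contradicts (2). Hence $k^2>\ell\log(1/\epsilon)/(64C_1)$. ∎

## B Statistical Considerations

### B.1 Proof of Proposition 1

(a) If $L_t(\ell_t)>M_t$, then $\log E_t(\lambda)>\ell_t$ for some bet. We have
$$\partial_\lambda\log E_t=\sum_{s\le t}\Big(\hat X_s+\frac{d_s}{1+\lambda d_s}\Big)-M_t\ge-2t.$$
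So some bet $\lambda\ge1/(2t)$ has $\log E_t(\lambda)\ge y:=\ell_t-1$. By concavity, $\log E_t(\theta\lambda)\ge\theta y$ for $\theta\in[0,1]$.

The function $f(u)=2/\big(u\log^2(e^2/(2u))\big)$ is a decreasing probability density on $(0,1/2]$. Thus
$$\int E_t(u)f(u)\,du\ge\lambda f(\lambda)\frac{e^y-1}y\ge\frac2{\log^2(e^2t)}\cdot\frac{e^{a_t}}2=\frac1\alpha.$$
Ville's inequality proves (a). If the exponent $2$ of the logarithm in $f$ is replaced by $3/2$, the same calculation gives a mixture wealth of at least a constant times $\sqrt{\log t}$. A non-negative supermartingale is almost surely bounded, which proves the final assertion.

(b) Since $1/(1+u)=1-u+u^2/(1+u)$, the process
$$E_t(\lambda)^{-1}\exp\Big(-\sum_{s\le t}\mathbb E_{s-1}\frac{\lambda^2d_s^2}{1+\lambda d_s}\Big)$$
is a non-negative supermartingale. Also $u^2/(1+u)\le2|u|^q$ for $u\ge-1/2$. By Ville's inequality and a union bound, with probability at least $1-\alpha$,
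$$-\log E_t(2^{-j})\le2\cdot2^{-jq}V_t(q)+\log\frac{j(j+1)}\alpha\quad\text{for all }t,\ q\text{ and }j\ge1.$$
Assume $V_t(q)<\infty$, and take the least $j\ge1$ with $2^{-jq}V_t(q)\le\Lambda$. It suffices to bound $M_t-L_t(\Lambda)^+$ by $4\Lambda2^j$. If $2^j>2t$, this follows from $M_t\le t$. Otherwise $\log(j(j+1)/\alpha)\le a_t+1\le\Lambda$, and
$$M_t-L_t(\Lambda)\le2^j\big(\Lambda-\log E_t(2^{-j})\big)\le4\Lambda2^j.\qquad∎$$

### B.2 Proofs of the upper bounds

**Theorem 1(a).** Take $m=\lceil\sqrt{\ell_T}\rceil$ and $\delta=\delta_m(\ell_T)$, which is bounded by an absolute constant. Report $\bar L_t(\ell_t)^+$, and combine Theorem 5 with Proposition 1. ∎

**Theorem 2(a).** Report $\bar L_t(\ell_t)^+$ for the grid
$$b_j=2^j\quad(j\le0),\qquad b_{j+1}=b_j\exp\delta_m(\ell_{b_j^4})\quad(j\ge0).$$
Coverage, and the eventual inequality $\hat L_t\le M_t$, follow from $\bar L_t\le L_t$.

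By Markov's inequality and Borel–Cantelli, almost surely $\max_{s\le t}X_s\le t^2$ for large $t$. Claim 1 of Appendix A.1 then applies with
$$\kappa_t=\exp\delta_m(\ell_{t^8})=(\log t)^{\frac{10}{m(m-1)}+o(1)}.$$
Use Claim 3 if $z\ge t^{1/4}$, and Claim 2 otherwise. Either way,
$$\bar L_t(\ell_t)\ge L_t(2\kappa_t\ell_t)-t^{1/4}\ell_t.$$
Almost surely the event of Proposition 1(b) holds at some level $\alpha'>0$, and $\Lambda=2\kappa_t\ell_t$ eventually exceeds the threshold for that level. This gives the rate. ∎

**Theorem 3(a).** With no negative residuals, the proof of Theorem 5 also applies when the infima run over all $\lambda>0$. Use this version of $L$ and $\bar L$, with $m=\lceil\sqrt{2\ell}\rceil$ and $\delta=\delta_m(2\ell)$. Then $\hat L_n=\bar L_n(2\ell)$ lies between $L_n(2C\ell)$ and $L_n(2\ell)$ for an absolute constant $C$.

We may assume $0<\mathbb EX^q<\infty$. Put $\lambda=(\ell/(n\mathbb EX^q))^{1/q}$. For $u\ge0$ we have $1/(1+u)\le1-u+u^q$ and $e^{h(u)}\le(1+u)^2/(1+2u)\le1+u^q$. Three applications of Markov's inequality show that, with probability at least $1-3e^{-\ell}$,
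$$\lambda M_n-2\ell\le F_X(\lambda)\le\lambda M_n+\ell,\qquad\sum_ih(\lambda X_i)\le2\ell.$$
By (3), the supremum defining $L_n(2\ell)$ can then be restricted to bets of at least $\lambda$. Since $F_X(u)/u$ is nonincreasing, $L_n(2\ell)\le M_n+\ell/\lambda$. The bet $\lambda$ itself gives $L_n(2C\ell)\ge M_n-(2C+2)\ell/\lambda$. Finally $\ell/\lambda=nr_n$. ∎

### B.3 Proofs of the lower bounds

We first turn the samples of Lemma 3 into laws. Pad both with zeros to any length $n\ge2A\rho^k$. Given a sample $y$, draw an entry $y_i$ uniformly, keep it with probability $\min(1,B^2/y_i^2)$, and otherwise output zero. Call the resulting laws $P$ for $x$ and $Q$ for $x'$. By (4),
$$n\mathbb E_PX\ge AB,\qquad n\mathbb E_QX\le AB/2,\qquad n\mathbb E_PX^q,\ n\mathbb E_QX^q\le\tfrac32AB^q.\tag{8}$$

Suppose the nonzero values of $y$ have multiplicities $N_1,\dots,N_J$. Then $n$ uniform draws reproduce $y$ up to order with probability at least $\prod_{i\le J}(e\sqrt{N_i})^{-1}$. This follows from the multinomial formula, since $N!e^N/N^N$ is increasing and is at most $e\sqrt N$ for $N\ge1$. The negative logarithm of this bound is at most
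$$4k\big(1+\tfrac12\log(2A\rho^k)\big)\le k(4+2\log(3\ell))+\frac{3\ell}{32}\le\frac\ell5.$$
By (4), all entries are then kept with probability at least $e^{-2\ell/5}$. Hence, for $w=\sum_i\phi(x_i)=\sum_i\phi(x_i')$, both $P^n$ and $Q^n$ satisfy
$$\Pr\Big(\sum_{i\le n}\phi(X_i)=w\Big)\ge e^{-0.6\ell}.\tag{9}$$

**Theorem 3(b).** The number $\Psi_n(w)$ is at distance at least $AB/4$ from one of $n\mathbb E_PX$ and $n\mathbb E_QX$. Under that law, (8) and (9) give the claim. ∎

**One block.** Suppose $t_0\ge0$ observations have been specified. Apply the construction with $b=((t_0+1)\rho^k)^{1/q}$ and $n=\lceil2AB^q\rceil$. Both laws then have $q$-th moment at most one, and
$$2A\rho^k(t_0+1)\le n\le3AB^q\le3A\rho^{5k}(t_0+1).$$
So the end time $t=t_0+n$ satisfies $A\le t\le2n$ and $t+1\le e^{\ell/4}(t_0+1)$.

Toss a fair coin to decide whether the next $n$ observations are i.i.d. from $P$ or from $Q$, and compute $M_t$ given the coins. Condition on the earlier observations and coins. If the block's statistics sum to $w$, the report $\hat L_t$ does not depend on the new coin, whereas the two possible values of $M_t$ differ by at least $AB/2$. So with conditional probability at least $\frac12e^{-0.6\ell}\ge e^{-\ell}$,
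$$|M_t-\hat L_t|\ge AB/4\ge\tfrac1{24}\,t^{1/q}A^{1-1/q}.\tag{10}$$
The block lengths are deterministic, so fixing all the coins makes the observations independent.

**Theorem 1(b).** Use $r=\lfloor4\log T/\ell\rfloor$ blocks, followed by zeros. The blocks end by time $T$. Since $\ell\le\log T=\alpha e^{2\ell}$, we have $re^{-\ell}\ge3\alpha e^\ell/\ell\ge8\alpha$. Some block therefore satisfies (10) with probability at least $1-e^{-8\alpha}>2\alpha$. By averaging, the same holds for some fixed choice of the coins. ∎

**Theorem 2(b).** Use one block for each integer $i\ge e^{400k^2}$, with $\ell=\log i$. Since $\sum_i1/i=\infty$, the conditional Borel–Cantelli lemma shows that (10) almost surely holds for infinitely many blocks. By Fubini's theorem, this remains true for some fixed sequence of coins.

Block $i$ has $A_i\ge i^{1/(64k^2)}\log i$ and ends at a time $t_i$ with $\log t_i\le i\log i$. Hence $A_i/(\log t_i)^{1/(64k^2)}\to\infty$, and (10) gives the claim. ∎
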